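\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\gv}{\gamma_N^{vol2}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\hspace{11pt}}

\title{A Short Proof of the ESCADA Regret Bound\\ for Safe Dose Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ESCADA is a Gaussian process bandit algorithm, due to Demirel, Celik and Tekin, that steers an unknown dose response toward a target while using only doses certified as safe. Its main guarantee is a regret bound of $\sqrt{CN\beta_N\gv}$ plus a constant. The original argument follows the safe set through the iterates of a reachability operator until it contains an optimal dose. We prove the same bound without showing that this ever happens. A single edge of the dose grid and the pigeonhole principle limit the number of exploration rounds to $O(\beta_N)$. These rounds are then a lower-order term in the sum of \emph{squared} regrets, and one application of Cauchy--Schwarz completes the proof. The algorithm, the hypotheses and the constant $C$ are unchanged, and the additive constant is deterministic.
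\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment such as insulin therapy succeeds when a measured quantity stays near a prescribed value, and it does harm when that quantity strays too far in either direction. The right dose varies between patients, so it has to be learned during treatment. Demirel, Celik and Tekin \cite{escada} call this task \emph{safe leveling} and address it with the ESCADA algorithm. Their main result \cite[Theorem~3]{escada} bounds its cumulative deviation from the target. This paper gives a simpler proof of that result.

\head{Related work and background}The closest work is \cite{escada} itself, and we know of no other proof of its regret bound. Its argument adapts the reachability operator of SafeOpt \cite{sui}. It first shows that an optimal dose lies in a finite iterate of this operator. It then argues, by nested contradictions and an induction over the iterates, that the safe set catches up with each of them, after which exploration stops. Related guarantees concern different algorithms and models: \cite{linear} treats leveling with a linear response, and \cite{losalka} avoids tracking the expansion of the safe set by assuming a monotone response.

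Several of our ingredients are borrowed. The principle that a safe set can stall only while one of its points is uncertain comes from \cite{sui}. The division into two kinds of rounds, the walk along the dose interval, and the use of a variance bound for repeated doses come from \cite{escada}. Counting how often an arm can be played with a wide confidence interval is classical \cite{auer}; see \cite{cai} for related counts in Gaussian process (GP) bandits. Squared regrets are compared with information gain in \cite{srinivas}, and truncating the regret before this comparison is customary in linear bandits \cite{abbasi}.

Our contribution is the observation that exploration need not be shown to stop. A crude count of the exploration rounds suffices, provided that they are charged \emph{before} Cauchy--Schwarz is applied. This removes the reachability operator and both lemmas about it. We recall the model in \S\ref{sec:problem} and the algorithm in \S\ref{sec:alg}, and state the result in \S\ref{sec:theory}. The two arguments are compared in \S\ref{app:related}, and the complete proof is in \S\ref{app:proofs}.

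\section{Problem statement}\label{sec:problem}

Let $\mathcal Z$ be the set of contexts, $\D=[0,\overline D]$ the set of doses, and $\X=\mathcal Z\times\D$. The unknown response is $f:\X\to[0,\Tb]$. The theorem concerns one fixed context $z$, so we identify a dose $d$ with the pair $(z,d)$. In round $n$ the learner chooses $d_n\in\D$ and sees $y_n=f(d_n)+\nu_n$, where the $\nu_n$ are independent $\mathcal N(0,\sigma^2)$ variables. A dose is safe if $T_{\min}\le f(d)\le T_{\max}$. The target $T$ lies strictly between these thresholds, and $f(d^*)=T$ for some $d^*\in\D$. The regret is
\[
R_N=\sum_{n=1}^N r_n,\qquad r_n=|f(d_n)-T|\le\Tb .
\]

\head{Regularity assumptions}The response belongs to the reproducing kernel Hilbert space of a kernel $k$ on $\X$, and $\|f\|_k<L$. Hence $|f(d)|\le Lk(d,d)^{1/2}$ and $|f(d)-f(d')|\le Lq(d,d')$, where
\[
q(d,d')=\big(k(d,d)-2k(d,d')+k(d',d')\big)^{1/2}.
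\]
For a parameter $\lambda>0$, the learner uses a grid $G$ of doses $0=g_1<\dots<g_m$ with
\begin{equation}\label{eq:grid}
Lq(g_i,g_{i+1})=\lambda/2,\qquad Lq(g_m,\overline D)<\lambda/2,
\end{equation}
and is given a set $S_0\subseteq G$ of safe doses. The GP posterior mean and variance after $n$ rounds are
\[
\mu_n(x)=\mathbf k_n(x)^\top(\mathbf K_n+\sigma^2\mathbf I)^{-1}\mathbf y_n,\qquad
\sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^\top(\mathbf K_n+\sigma^2\mathbf I)^{-1}\mathbf k_n(x),
\]
where $\mathbf k_n(x)=(k(d_i,x))_{i\le n}$, $\mathbf K_n=(k(d_i,d_j))_{i,j\le n}$ and $\mathbf y_n=(y_i)_{i\le n}$.

\section{ESCADA algorithm}\label{sec:alg}

In round $n$ the algorithm of \cite{escada} computes $l_n=\mu_{n-1}-\beta_n^{1/2}\sigma_{n-1}$ and $u_n=\mu_{n-1}+\beta_n^{1/2}\sigma_{n-1}$, with $\beta_n$ given in \eqref{eq:beta} below. It tightens these bounds to
\[
\bar l_n(d)=\max\{l_n(d),\,l_n(g)-Lq(d,g)\},\qquad
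\bar u_n(d)=\min\{u_n(d),\,u_n(g)+Lq(d,g)\},
\]
where $g$ is a grid dose nearest to $d$ in the metric $q$. Let $C_n(d)=[\bar l_n(d),\bar u_n(d)]$ and $w_n(d)=\bar u_n(d)-\bar l_n(d)$.

\head{Safety awareness}The set $S_n$ consists of $S_{n-1}$ and of every $b\in\D$ for which some $a\in S_{n-1}$ satisfies
\begin{equation}\label{eq:expand}
\bar l_n(a)-Lq(a,b)\ge T_{\min}\quad\text{and}\quad \bar u_n(a)+Lq(a,b)\le T_{\max}.
\end{equation}

\head{Acquisition strategy}If $T\in C_n(d)$ for some $d\in S_n$, then $d_n$ minimizes $|\mu_{n-1}(d)-T|$ among such doses. We call this a \emph{target round}. Otherwise $d_n$ maximizes $w_n$ over $S_n\cap G$. We call this an \emph{exploration round}.

\section{Theoretical analyses}\label{sec:theory}

The information gain of a sequence $A\in\X^N$ with kernel matrix $\mathbf K_A$ is $I(A)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_A)$. Let $\gamma_N$ be its supremum over $\X^N$, and let $\gv\le\gamma_N$ be its supremum over $S_1\times\dots\times S_N$. Fix $\delta\in(0,1)$ and set, as in \cite{escada},
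\begin{equation}\label{eq:beta}
\beta_n=2L^2+300\gamma_n\log^3(n/\delta),\qquad C=\frac{8}{\log(1+\sigma^{-2})}.
\end{equation}
Both $\gamma_n$ and $\beta_n$ are deterministic and nondecreasing.

We rely on two standard lemmas about GP regression, neither of which involves the algorithm. The first is the usual confidence bound, and it is the only result that we quote without proof.

\begin{lemma}[\cite{durand,fiedler}]\label{lem:conf}
Let $\|f\|_k\le L$, let the noise be as in \S\ref{sec:problem}, and let each query depend only on the past. With probability at least $1-\delta$, for all $n\ge1$ and $x\in\X$,
\[
|f(x)-\mu_n(x)|\le\Big(L+\sqrt{2\gamma_n+2\log(1/\delta)}\Big)\,\sigma_n(x).
\]
\end{lemma}

This is \cite[Theorem~2.1]{durand} with regularizer $\sigma^2$, with the realized information gain bounded by $\gamma_n$. For an arbitrary kernel it is \cite[Theorem~1]{fiedler}, applied to $f/\sigma$ and $k/\sigma^2$ with regularizer $1$. We use this form because it covers Gaussian noise, whereas the formula for $\beta_n$ was derived in \cite{srinivas} for bounded noise.

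\begin{lemma}\label{lem:gp}
\textup{(i)} $\sum_{n=1}^N\log\big(1+\sigma^{-2}\sigma_{n-1}^2(d_n)\big)=2I(d_1,\dots,d_N)\le2\gv$.

\noindent\textup{(ii)} If $d$ was played $j$ times before round $n$, then $j\,\sigma_{n-1}^2(d)\le\sigma^2$.
\end{lemma}

Part (i) is \cite[Lemma~5.3]{srinivas}, and part (ii) appears as \cite[Lemma~3]{escada}. Both are proved again in \S\ref{app:proofs}. The theorem also needs the following notion from \cite{escada}, in which $\epsilon>0$ is fixed.

\begin{definition}[Safe path]
Two doses are joined by a safe path if $T_{\min}+\epsilon<f(d)<T_{\max}-\epsilon$ for every $d$ in the closed interval between them.
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{escada}}]\label{thm:main}
Suppose that a safe path joins some $d^\circ\in S_0$ to $d^*$, that $q(d,d')=K(|d-d'|)$ for a nondecreasing function $K$, and that $\lambda<\epsilon$. Then there is a deterministic $N_z\in\mathbb N$ such that, with probability at least $1-\delta$, ESCADA satisfies
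\[
R_N\le\sqrt{CN\beta_N\gv}+\Tb N_z\qquad\text{for all }N\ge1 .
\]
\end{theorem}

The proof bounds $\sum_n r_n^2$. Target rounds contribute at most $(8\sigma^2+o(1))\beta_N\gv$. Exploration rounds contribute $O(\beta_N)$, which is negligible because $\gv\to\infty$. Since $8\sigma^2$ is strictly smaller than $C$, the total is eventually at most $C\beta_N\gv$. No growth condition on $\gamma_N$ and no normalization of $k$ is needed.

\section{Concluding remarks}

The regret bound of ESCADA follows from a count of its exploration rounds and does not require convergence of the safe set. We neither use nor prove the intermediate claim of \cite{escada} that there are only finitely many such rounds. Accordingly, our $N_z$ is the horizon beyond which the square-root term alone bounds the regret. The value that the proof gives for a general kernel is large. A smaller value for normalized kernels with $\beta_N\gamma_N=o(N)$ is recorded in \S\ref{app:size}.

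\appendix

\section{Related work}\label{app:related}

\begin{table}[ht]
\centering
\caption{The two arguments for Theorem~\ref{thm:main}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & In \cite{escada} & Here\\
\midrule
Use of the safe path & iterated reachability operator (Lemma 4) & one grid edge\\
Exploration rounds & nested contradictions, induction (Lemma 5) & pigeonhole principle\\
The number $N_z$ & a time that depends on the noise & deterministic\\
The bound $k(x,x)\le1$ & used & not used\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the differences. The shorter route also avoids a gap. The proof of \cite[Lemma~5]{escada} concludes from $\sigma_{n-1}(g)\to0$ that $\beta_n^{1/2}\sigma_{n-1}(g)$ becomes small. Since $\beta_n\to\infty$, this requires a rate of decay. None is supplied, and exploration rounds could be sparse. Our count is allowed to grow with $\beta_N$, so no rate is needed.

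\section{Proofs}\label{app:proofs}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:gp}]
Both claims concern only kernel matrices, so we may fix the doses and compute in the model where $f$ is a centered GP with covariance $k$.

(i) The determinant of the covariance $\mathbf K_N+\sigma^2\mathbf I$ of $(y_1,\dots,y_N)$ is the product of the successive conditional variances $\sigma^2+\sigma_{n-1}^2(d_n)$. This gives the equality, and the inequality holds because $d_n\in S_n$.

(ii) The posterior variance is the least mean squared error of an estimate of $f(d)$ from the data. For $j\ge1$, the average of the $j$ observations at $d$ has mean squared error $\sigma^2/j$.
\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:main}. Fix a dose in the deterministic set $S_1$ with prior variance $\kappa>0$. When $T_{\min}\ge0$ we can take $d^\circ$, because $f(d^\circ)>0$.\footnote{If $T_{\min}<0$, it may happen that $k(d^\circ,d^\circ)=0$. Then $k(d,d)=q(d^\circ,d)^2$ and $C_1(d^\circ)=\{f(d^\circ)\}$, so by \eqref{eq:expand} the set $S_1$ contains every $d$ with $Lq(d^\circ,d)\le\lambda/2$. Take a grid neighbor of $d^\circ$. If there is none, then $S_1=\D$, and either some dose has positive variance or $f\equiv0=T$ on $\D$ and $R_N=0$.} The sequence that repeats this dose $N$ times lies in $S_1\times\dots\times S_N$, so on every sample path
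\begin{equation}\label{eq:h}
\gamma_N\ge\gv\ge h_N:=\tfrac12\log(1+N\kappa/\sigma^2)\longrightarrow\infty .
\end{equation}

Choose $n_0\ge2$ with $\gamma_{n_0}\ge1$. For $n>n_0$ we have $\log(n/\delta)\ge1$, and therefore
\[
\Big(L+\sqrt{2\gamma_{n-1}+2\log(1/\delta)}\Big)^2\le2L^2+4\gamma_n+4\log(1/\delta)\le\beta_n .
\]
Let $\E$ be the event of Lemma~\ref{lem:conf}. On $\E$ we thus have $l_n\le f\le u_n$ for $n>n_0$. By the Lipschitz property the tightened bounds are valid as well, so
\begin{equation}\label{eq:valid}
f(d)\in C_n(d)\quad\text{and}\quad w_n(d)\le2\beta_N^{1/2}\sigma_{n-1}(d)\qquad(n_0<n\le N,\ d\in\D).
\end{equation}

\begin{lemma}\label{lem:count}
On $\E$, at most $2m+16m\sigma^2\beta_N/\epsilon^2$ of the rounds $n_0<n\le N$ are exploration rounds.
\end{lemma}

\begin{proof}
Set aside the rounds in which a grid dose first enters the safe set. There are at most $m$ of them. Let $n\in(n_0,N]$ be any other exploration round, so that $S_n\cap G=S_{n-1}\cap G$. Since $T=f(d^*)\in C_n(d^*)$, we have $d^*\notin S_n$.

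Walk from $d^\circ\in S_n$ to $d^*$, stopping at each grid dose on the way. Some step leads from a grid dose $a\in S_n$ to a dose $b\notin S_n$. Then $a\in S_{n-1}$, and $Lq(a,b)\le\lambda/2<\epsilon/2$ by \eqref{eq:grid} and the monotonicity of $K$. If $w_n(a)\le\epsilon/2$, then \eqref{eq:valid} and the safe path give
\[
\bar l_n(a)-Lq(a,b)\ge f(a)-\epsilon>T_{\min},\qquad
\bar u_n(a)+Lq(a,b)\le f(a)+\epsilon<T_{\max},
\]
and \eqref{eq:expand} would put $b$ in $S_n$. So $w_n(a)>\epsilon/2$. As $d_n$ maximizes $w_n$ over $S_n\cap G$,
\begin{equation}\label{eq:wide}
\epsilon/2<w_n(d_n)\le2\beta_N^{1/2}\sigma_{n-1}(d_n).
\end{equation}
By Lemma~\ref{lem:gp}(ii), $d_n$ was played fewer than $16\sigma^2\beta_N/\epsilon^2$ times before round $n$. Hence each of the $m$ grid doses accounts for at most $1+16\sigma^2\beta_N/\epsilon^2$ such rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

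Work on $\E$, which has probability at least $1-\delta$. In a target round $n\in(n_0,N]$, both $T$ and $f(d_n)$ lie in $C_n(d_n)$, so $r_n^2\le4\beta_N\sigma_{n-1}^2(d_n)$ by \eqref{eq:valid}. Apply the inequality $x\le(1+x)\log(1+x)$ to $x=r_n^2/(4\sigma^2\beta_N)$. Since also $r_n\le\Tb$, we obtain
\[
r_n^2\le\big(4\sigma^2\beta_N+\Tb^2\big)\log\big(1+\sigma^{-2}\sigma_{n-1}^2(d_n)\big).
\]
Sum this bound with Lemma~\ref{lem:gp}(i). Charge $\Tb^2$ for each of the first $n_0$ rounds and for each round counted in Lemma~\ref{lem:count}. By Cauchy--Schwarz,
\[
\frac{R_N^2}{N}\le\sum_{n=1}^Nr_n^2\le\big(8\sigma^2\beta_N+2\Tb^2\big)\gv+\Tb^2\Big(n_0+2m+\frac{16m\sigma^2\beta_N}{\epsilon^2}\Big).
\]
Dividing by $\beta_N\gv$ and using \eqref{eq:h} gives
\[
\frac{R_N^2}{N\beta_N\gv}\le8\sigma^2+\Tb^2\Big(\frac2{\beta_N}+\frac{n_0+2m}{\beta_Nh_N}+\frac{16m\sigma^2}{\epsilon^2h_N}\Big).
\]
The right side is deterministic. It tends to $8\sigma^2$, because $h_N\to\infty$ and $\beta_N\to\infty$ by \eqref{eq:h}. Moreover $8\sigma^2<C$, because $\log(1+\sigma^{-2})<\sigma^{-2}$. So there is a deterministic $N_z$ such that $R_N\le\sqrt{CN\beta_N\gv}$ for all $N>N_z$. For $N\le N_z$ we have $R_N\le\Tb N_z$. \qed

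\subsection{A remark on the size of $N_z$}\label{app:size}

This remark is not needed for Theorem~\ref{thm:main}. Suppose that $k(d,d)\le1$ on $\D$ and that $C\beta_N\gamma_N/N\le\epsilon^4/(64\Tb^2)$ for all $N>N_1$. Such an $N_1$ exists whenever $\beta_N\gamma_N=o(N)$. Then the theorem holds with $N_z=\max\{N_1,n_0+m\}$.

To see this, work on $\E$, fix $N>N_1$, and put
\[
t=\big(C\beta_N\gv/N\big)^{1/2}\le\epsilon^2/(8\Tb),\qquad v_n=2\beta_N^{1/2}\sigma_{n-1}(d_n).
\]
By concavity, $\log(1+\sigma^{-2}s)\ge s\log(1+\sigma^{-2})$ for $s\in[0,1]$, so Lemma~\ref{lem:gp}(i) gives $\sum_{n\le N}v_n^2\le Nt^2$. Discard the first $n_0$ rounds and the at most $m$ rounds set aside in Lemma~\ref{lem:count}. Each remaining round satisfies $r_n\le t/2+v_n^2/(2t)$. In a target round this follows from $r_n\le v_n$. In an exploration round, \eqref{eq:wide} gives $v_n^2/(2t)>\epsilon^2/(8t)\ge\Tb$. Summing yields $R_N\le Nt+\Tb(n_0+m)$, as required.

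\end{document}
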